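# Polynomial Eigenfunctions Make the Laplacian Exactly Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabannes and Bach state that the Galerkin method estimates the Laplacian of a compactly supported distribution on $\mathbb R^d$ at the rate $n^{-d/(2d+2)}$ when this operator is diagonalized by polynomials. We show that the optimal error under this assumption is zero. Without any prior regularity, the assumption forces the distribution to be uniform on a closed manifold. Then $O(d^4)$ samples almost surely determine the distribution, and with it the whole spectral decomposition. At least $\lfloor d^2/4\rfloor$ samples are necessary, and linear algebra attains this order when the support is cut out by quadrics. In contrast, no choice of test functions makes the Galerkin estimate converge faster than $n^{-2/m}$ in operator norm, where $m$ is the dimension of the support. We also classify the distributions for which, as on the sphere, the degree determines the eigenvalue.

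## 1 INTRODUCTION

Spectral embeddings describe data through the eigenfunctions of the Laplacian $\mathcal L_0=\nabla^*\nabla$ in $L^2(\rho)$, where $\rho$ is the data distribution. Graph-based estimates of this operator deteriorate with the dimension, which has motivated estimators built on smooth test functions (Pillaud-Vivien and Bach, 2023). Cabannes and Bach (2024, Theorem 3) give such an estimator the nearly parametric rate $n^{-d/(2d+2)}$. They assume that $\rho$ has compact support and that $\mathcal L_0$ is diagonalized by polynomials. Their only compactly supported example is the uniform distribution on the sphere.

We ask how far this guarantee can be improved under the same assumption. To our knowledge, no rate faster than $n^{-1/2}$ was available. Our results are as follows.

1. **The assumption is rigid.** Any Borel distribution satisfying it is uniform on a closed manifold whose tangent projection is quadratic (Theorem 1). If the degree also determines the eigenvalue, the manifold is a sphere or a projective space (Theorem 2).
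2. **The optimal error is zero.** One estimator recovers every such distribution exactly from $O(d^4)$ samples, without knowing its support, dimension or algebraic degree (Theorem 3).
3. **Exact recovery has a price.** It needs $\lfloor d^2/4\rfloor$ samples (Theorem 4). For supports cut out by quadrics, a polynomial-time algorithm matches this up to a factor tending to two (Proposition 5). On the whole class, approximating the spectral gap is NP-hard (Proposition 6).
4. **The Galerkin method stays far from this limit.** Its error is at least of order $n^{-2/m}$ for any test functions (Proposition 7). In particular, the rate quoted above cannot hold as stated.

## 2 SETUP

We first define the operator for arbitrary distributions, and then the class under study.

**Data.** The samples $X_1,\dots,X_n$ are independent with law $\rho$. This is a Borel probability on $\mathbb R^d$ with compact support $M$, and it is not a point mass. We write $x_1,\dots,x_d$ for the coordinates, $\mathcal P_s$ for the restrictions to $M$ of polynomials of degree at most $s$, and $\mathcal P=\bigcup_s\mathcal P_s$.

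**Operator.** When $\rho$ is singular, $\mathbb E\|\nabla f\|^2$ may depend on the values of $f$ outside $M$, so it must be relaxed to define an operator on $L^2(\rho)$. We use the standard construction of Bouchitté et al. (1997).

A field $v\in L^2(\rho;\mathbb R^d)$ *has a divergence* if some $v^*\in L^2(\rho)$ satisfies
$$\mathbb E\langle v,\nabla g\rangle=\mathbb E[v^*g]\qquad\text{for all smooth }g.$$
In that case $(hv)^*=hv^*-\langle v,\nabla h\rangle$ for smooth $h$. The closure of these fields is $\{v:Tv=v\}$ for a measurable field $T(x)$ of orthogonal projections. The form
$$\mathcal E(f,g)=\mathbb E\langle T\nabla f,\nabla g\rangle$$
is closable, and its closure is the lower semicontinuous envelope of $\mathbb E\|\nabla f\|^2$. We let $\mathcal L_0$ be the associated positive self-adjoint operator.

If $M$ is a closed manifold and $\rho=e^{-V}\mathrm{vol}$ with $V$ smooth, then $T$ is the tangent projection and $\mathcal L_0=-\Delta_M+\langle\nabla_MV,\nabla\cdot\rangle$. On the sphere, this is the operator that Cabannes and Bach use as ground truth. The chain rule gives
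$$\mathcal L_0f=-\operatorname{tr}(T\nabla^2f)+\langle b,\nabla f\rangle,\qquad b=\mathcal L_0x=-\Delta_Mx+\nabla_MV.\tag{1}$$

**Assumption.** The class $\mathcal C_d$ consists of the distributions such that:

- **(A1)** $\mathcal L_0$ has discrete spectrum $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$;
- **(A2)** $\mathcal P_1$ and $\mathcal P_2$ are spanned by eigenfunctions of $\mathcal L_0$.

Condition (A1) says that $\mathcal L_0^{-1}$ exists and is compact on centered functions. Theorem 1 shows that (A2) extends to every $\mathcal P_s$, which is the usual meaning of being diagonalized by polynomials (Bakry et al., 2021).

The proof of Cabannes and Bach also uses that lower degrees come first in the spectrum. We call this the *ordered* subclass. Theorems 1–3 and Propositions 5 and 7 apply to it unchanged.

**Examples.** By (1), the uniform law on a closed connected manifold belongs to $\mathcal C_d$ as soon as $T$ is quadratic and $\Delta_Mx$ is affine. This covers spheres and their products. Two further families show why the problem is delicate.

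- The curves $t\mapsto(e^{it},e^{ikt})\in\mathbb R^4$ give members of $\mathcal C_4$. A polynomial of degree less than $k/2$ that vanishes on such a curve vanishes on the whole surrounding torus. Equations of bounded degree therefore cannot describe all supports.
- For anticommuting symmetric involutions $P_a$, let $M=\{x:\|x\|=1,\ x^\top P_ax=0\text{ for all }a\}$. Here $T=I-xx^\top-\sum_aP_axx^\top P_a$ and $\Delta_Mx=-(\dim M)x$. Most of these manifolds are connected and are not orbits of a group of rotations (Ferus et al., 1981). Uniformity therefore cannot be deduced from symmetry.

## 3 RIGIDITY

The two theorems below describe the distributions that satisfy the assumption. All proofs are in Appendix A.

**Theorem 1.** *A distribution belongs to $\mathcal C_d$ if and only if it is uniform on a closed connected submanifold $M$ on which $T$ is a polynomial of degree at most two and $\Delta_Mx$ is affine. In that case $M$ is real analytic, its complex Zariski closure is irreducible of dimension $\dim M$, and every $\mathcal P_s$ is spanned by eigenfunctions.*

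Boundaries, singular points, fractal supports and nonconstant densities are thus all excluded. The condition on $\mathcal P_2$ cannot be dropped. On the self-shrinking torus of Angenent (1992), the nonconstant density proportional to $e^{-\|x\|^2/4}$ gives $\mathcal L_0x=x/2$.

The main step is to remove the potential $V$. We bound the growth of $\nabla_MV$ at infinity on the complexification of $M$. This shows that the gradient flow of $V$ acts linearly on a finite-dimensional space of functions containing the coordinates. By compactness the flow is then recurrent, and a recurrent gradient flow is stationary.

The sphere has the further property that $\mathcal L_0$ is scalar on each space $\mathcal H_s=\mathcal P_s\cap\mathcal P_{s-1}^\perp$. This case can be classified completely.

**Theorem 2.** *Let $\rho\in\mathcal C_d$. The operator $\mathcal L_0$ is scalar on $\mathcal H_1$ and on $\mathcal H_2$ if and only if $M$ is, up to a similarity, a round sphere or the manifold of rank-one Hermitian projections over $\mathbb R$, $\mathbb C$, the quaternions or, in size three, the octonions.*

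## 4 EXACT RECOVERY

We now turn rigidity into an estimator, and bound its cost in samples and in time.

### 4.1 Statistical Efficiency

An estimator is a universally measurable function of the sample. Let $\hat\rho$ be a member of $\mathcal C_d$ whose support contains the sample and has the smallest possible dimension.

**Theorem 3.** *Let $\rho\in\mathcal C_d$ have support of dimension $m$. If*
$$n\ge md\binom{d+2}{2}+2,$$
*then almost surely $\hat\rho$ is unique and equal to $\rho$.*

Since $m<d$, the minimax risk over $\mathcal C_d$ is zero after $O(d^4)$ samples. This holds for every loss that vanishes at the truth, and for all eigenvalues and eigenspaces at once.

The proof bypasses the unbounded degree of $M$ by describing it through differential equations. The manifold is swept out by quadratic vector fields, and these have few coefficients.

**Theorem 4.** *Let $d\ge4$ and $n<\lfloor d^2/4\rfloor$. For every estimator, there is a product of two spheres whose uniform law $\rho\in\mathcal C_d$ it returns with probability zero.*

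### 4.2 Algorithm

We say that $M$ is *cut out by quadrics* if, at some point of $M$, the normal space is spanned by gradients of polynomials of degree at most two that vanish on $M$. This holds for the manifolds of Theorems 2 and 4, and for the second family of examples in Section 2.

> **Algorithm 1: Exact recovery of $\mathcal L_0$**
>
> **Data:** $X_1,\dots,X_n$.
>
> 1. Compute the space $I_2$ of polynomials of degree at most two that vanish on the sample.
> 2. Set $N_k=\{\nabla q(X_k):q\in I_2\}$, and let $T_k$ be the projection onto $N_k^\perp$.
> 3. Find $b_k\in N_k$ with $\langle b_k,\nabla q(X_k)\rangle=\operatorname{tr}(T_k\nabla^2q)$ for all $q\in I_2$.
> 4. Interpolate $(T_k)$ by a quadratic $\hat T$ and $(b_k)$ by an affine $\hat b$.
>
> **Result:** $\hat{\mathcal L}=-\operatorname{tr}(\hat T\nabla^2)+\langle\hat b,\nabla\rangle$.

**Proposition 5.** *Let $\rho\in\mathcal C_d$ have support cut out by quadrics, and let $n=\binom{d+2}{2}$. Algorithm 1 uses $O(d^6)$ arithmetic operations, and almost surely $\hat{\mathcal L}f=\mathcal L_0f$ on $M$ for every smooth $f$. Given $\hat{\mathcal L}$ and at least $\dim\mathcal P_s$ samples, one generalized eigenvalue problem almost surely gives the exact eigenpairs in $\mathcal P_s$.*

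**Computational complexity.** Some restriction on the support is needed for a fast algorithm.

**Proposition 6.** *Given a rational lattice of rank $m$, one can construct in polynomial time a sampler for some $\rho\in\mathcal C_{4m}$ whose $\lambda_1$ is the squared length of a shortest nonzero lattice vector. Hence approximating $\lambda_1$ within any constant factor is NP-hard under randomized reductions, even when the sampler is given.*

## 5 THE GALERKIN METHOD

We compare these results with what the Galerkin method achieves on the same class. Given $p$ pairs of test functions, it forms
$$\hat L_{ij}=\frac1n\sum_{k=1}^n\langle\nabla\phi_i(X_k),\nabla\psi_j(X_k)\rangle.$$
It estimates $\mathcal L_0^{-1}$ by $G\hat L^{-1}F^*$, where $F\alpha=\sum_i\alpha_i\phi_i$, $G\alpha=\sum_i\alpha_i\psi_i$, and inverses are pseudo-inverses. When $\phi_i=\psi_i$, let $\hat\lambda_1$ be the smallest ratio of empirical energy to empirical variance on the test space.

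**Proposition 7.** *For every $\rho\in\mathcal C_d$ with support of dimension $m$, there is $c>0$ such that the following hold.*

1. *For all samples and all test functions, even data-dependent ones,*
$$\|\mathcal L_0^{-1}-G\hat L^{-1}F^*\|\ge c\,\min(p,n)^{-2/m}.$$
2. *If the test spaces contain a fixed first eigenfunction, extended with gradient tangent to $M$, then*
$$\liminf_{n\to\infty}\ \mathbb P\big(\hat\lambda_1\le\lambda_1-c/\sqrt n\big)\ge0.15.$$

Both bounds are elementary. On the sphere with $p=n^{1/2}$, the first is of order $n^{-1/(d-1)}$. For $d\ge4$, this contradicts the rate in Cabannes and Bach (2024, Theorem 3). Their proof takes $(\lambda_i^{-1})$ to be summable, which Weyl's law rules out when $m\ge2$.

The second bound shows that, even for one eigenvalue and without approximation error, Monte Carlo quadrature leaves an error that Theorem 3 removes.

## 6 RELATED APPROACHES

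**Statistical rates.** Pillaud-Vivien and Bach (2023) obtain the rate $n^{-1/4}$ on leading eigenspaces. García Trillos et al. (2025) and Chaubet and Divol (2025) establish minimax rates over classes of smooth densities. The latter reach $n^{-1/2}$ for eigenvalues on a known manifold. These lower bounds perturb the density, which Theorem 1 shows to be impossible inside $\mathcal C_d$.

**Polynomial diffusions.** Bakry et al. (2021) study polynomial diffusion operators on open domains with a free diffusion matrix, and classify the bounded planar ones. That the coefficients must be quadratic and affine is their Proposition 2.4. In their setting, one domain carries a family of admissible densities. We fix the Euclidean gradient and allow singular measures in any dimension, and the density becomes unique.

The closest work we know to Theorem 2 is Ros (1984), on minimal submanifolds of spheres whose quadratic functions involve two nonzero eigenvalues. Our proof combines a tridiagonal relation of the kind used by Terwilliger (2001) with the classification of Little (1976) and Sakamoto (1977).

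**Algebraic identification.** Counting parameters to identify a model from exact generic data is a known principle (Sontag, 2002), as is building manifolds from compositions of flows (Sussmann, 1973). The first step of Algorithm 1 is the usual computation of vanishing polynomials (Livni et al., 2013; Breiding et al., 2018). Its eigenvalue step applies the operator pointwise, as in Klus et al. (2020). What is new is that a spectral assumption alone bounds the number of parameters and eliminates the density.

## 7 CONCLUSION

On compact supports, polynomial diagonalization is a much stronger assumption than smoothness. It leaves only the support to be learned, and polynomially many samples identify that support. The remaining obstacle is computational. Two questions stay open: whether $O(d^2)$ samples suffice on all of $\mathcal C_d$, and which distributions form the ordered subclass.

## APPENDIX

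**Limitations.** Exact recovery concerns noiseless samples, and we prove no guarantee under noise. The estimator of Theorem 3 is not an efficient algorithm. Theorem 4 concerns recovery of the distribution, not of the eigenvalues alone. The instances in Theorem 4 and Proposition 6 need not be ordered, so these two lower bounds are not claimed for the ordered subclass.

## A Proofs

### A.1 Proof of Theorem 1

For the "if" direction, (1) shows that $\mathcal L_0$ preserves each $\mathcal P_s$. Being symmetric, it is diagonalizable there. Condition (A1) holds on every closed connected manifold.

Now let $\rho\in\mathcal C_d$. By (A2), $b=\mathcal L_0x$ is affine. For smooth $g$,
$$\mathcal E(x_i,x_jg)+\mathcal E(x_j,x_ig)-\mathcal E(x_ix_j,g)=2\,\mathbb E[T_{ij}g].$$
Hence, almost everywhere,
$$2T_{ij}=x_jb_i+x_ib_j-\mathcal L_0(x_ix_j).\tag{2}$$
We may therefore represent $T$ by a symmetric matrix of polynomials of degree at most two. By continuity, $T(x)$ is an orthogonal projection at every $x\in M$, and its rank is locally constant on $M$. The fields $v_i=Te_i$ have a divergence, namely $v_i^*=b_i$.

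**Lemma 8 (Regularity).** *The support $M$ is a closed connected analytic manifold with tangent projection $T$, and $\rho=e^{-V}\mathrm{vol}$ with $V$ smooth.*

*Proof.* Multiply $v_i$ by a smooth compactly supported cutoff equal to one near $M$, and let $\varphi^i_t$ be its flow. For smooth $g$, set
$$g_t=(g\circ\varphi^i_t)J_t,\qquad J_t=\exp\Big(-\int_0^tb_i\circ\varphi^i_u\,du\Big).$$
Then $\partial_tg_t=\langle v_i,\nabla g_t\rangle-b_ig_t$, which has mean zero. Thus
$$\mathbb E[g]=\mathbb E[(g\circ\varphi^i_t)J_t].\tag{3}$$
Since $J_t>0$, the flow preserves $M$.

The flow also preserves the set of smooth fields that have a divergence. Indeed, for such a field $v$ and $\varphi=\varphi^i_t$, equation (3) gives
$$\mathbb E\langle\varphi_*v,\nabla g\rangle=\mathbb E\langle J_tv,\nabla(g\circ\varphi)\rangle=\mathbb E[(J_tv)^*\,g\circ\varphi].$$
By (3) again, the last expression is bounded by a constant times $\|g\|_{L^2(\rho)}$.

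*A product chart.* Fix $a\in M$ and let $m=\operatorname{rank}T(a)$. Relabel so that $v_1(a),\dots,v_m(a)$ are independent. For $y\in\mathbb R^m$ and $z\in\ker T(a)$, define
$$\Psi(y,z)=\varphi^1_{y_1}\circ\cdots\circ\varphi^m_{y_m}(a+z).\tag{4}$$
This is an analytic chart of $\mathbb R^d$ on a neighborhood of the closure of a product $B\times B'$ of small balls centered at zero. We take them small enough that $T$ has rank $m$ at all points of $M$ in the chart. As the flows preserve $M$, the support reads $B\times\Sigma$ in this chart, for some $\Sigma\subset B'$.

For fixed $y$, the vector $\partial_{y_j}\Psi(y,z)$ is the value at $\Psi(y,z)$ of the smooth field
$$(\varphi^1_{y_1}\circ\cdots\circ\varphi^{j-1}_{y_{j-1}})_*v_j.$$
This field has a divergence. It is therefore fixed by $T$ almost everywhere, and by continuity everywhere on $M$. So on $M$ the fields $\partial_{y_j}$ span the range of $T$, and $\partial_{y_j}=\sum_i(\partial_{y_j}\Psi)_i\,v_i$. It follows that there are bounded smooth functions $\beta_j$ with
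$$\mathbb E[\partial_{y_j}g]=\mathbb E[\beta_jg]\qquad\text{for all }g\in C_c^\infty(B\times B').\tag{5}$$

*The set $\Sigma$ is finite.* Take $h\in C_c^\infty(B')$ not identically zero on $\Sigma$, and let $\mu$ be the $y$-marginal of $h(z)^2\rho$ in the chart. Applying (5) to $u(y)h(z)^2$ gives
$$\Big|\int\partial_ju\,d\mu\Big|\le C\int|u|\,d\mu,$$
with $C$ independent of $h$. Mollifications of $\mu$ thus satisfy $|\partial_j\mu_\varepsilon|\le C\mu_\varepsilon$. In the limit, $\mu$ has a positive density whose logarithm is Lipschitz, uniformly in $h$.

Fix a nonzero $\chi\in C_c^\infty(B)$ and put $f=\chi(y)h(z)$. Since $T\nabla h=0$ on $M$,
$$\mathcal E(f,f)\le C'\mu(B)\le C''\int\chi^2\,d\mu=C''\|f\|_{L^2(\rho)}^2.$$
If $\Sigma$ were infinite, these functions would form an infinite-dimensional subspace with bounded Rayleigh quotient. This contradicts (A1).

After shrinking $B'$, we have $\Sigma=\{0\}$. So $M$ is an analytic manifold near $a$, with tangent projection $T$. The argument above gives it a positive density, whose logarithm is smooth by (5). Finally, the indicator of each component lies in $\ker\mathcal L_0$, so $M$ is connected by (A1). ∎

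From now on $m=\dim M$. It is at least one because $\rho$ is not a point mass. By (1), $\mathcal L_0$ preserves every $\mathcal P_s$.

**Lemma 9 (Algebraicity).** *The algebra $\mathcal P$ is a domain of transcendence degree $m$. The Zariski closure of $M$ in $\mathbb C^d$ is irreducible of dimension $m$.*

*Proof.* Complex-valued analytic functions on a connected manifold form a domain, which gives irreducibility.

The right side of (1) acts on polynomials of degree at most $s$ with norm $O(s^2)$, for the $\ell^1$ norm of the coefficients. The eigenvalues of the induced operator on $\mathcal P_s$ are therefore $O(s^2)$. Weyl's law gives $\dim\mathcal P_s=O(s^m)$. Hence no $m+1$ elements of $\mathcal P$ are algebraically independent. On the other hand, $m$ coordinates that form a local chart are algebraically independent. ∎

**Lemma 10 (Linearization).** *The derivation $W=\nabla_MV$ preserves a finite-dimensional space $E$ with $\mathcal P_1\subset E\subset\mathcal P$.*

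*Proof.* The vector $\Delta_Mx$ is normal, so (1) gives $W=Tb$. Thus $W$ maps $\mathcal P$ into itself.

*Coordinates.* We use Noether normalization by linear changes of variables. It gives linear coordinates $y_1,\dots,y_d$ with two properties. First, $y_1,\dots,y_m$ are algebraically independent on $M$. Second, for each $i>m$, the functions $y_1,\dots,y_i$ satisfy on $M$ a relation of some total degree $N_i$ in which $y_i^{N_i}$ has coefficient one. To obtain them, start from $i=d$, take any relation, replace $y_j$ by $y_j-c_jy_i$ for $j<i$ with generic $c_j$, and decrease $i$.

In particular, $\mathcal P$ is integral over $R=\mathbb R[y_1,\dots,y_m]$. Its fraction field $K$ is a finite extension of $K_0=\mathbb R(y_1,\dots,y_m)$. The derivations $\partial_j=\partial/\partial y_j$ extend uniquely to $K$. Differentiating minimal polynomials shows that $y_1,\dots,y_m$ are local coordinates on a dense open subset of $M$, where these extensions are the usual partial derivatives.

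*Degrees at infinity.* Put $w_j=y_j/y_1$ for $2\le j\le m$. Let $\Omega$ be the field of Puiseux series in $1/y_1$ with coefficients in an algebraic closure of $\mathbb R(w_2,\dots,w_m)$. It contains $K_0$, and it is algebraically closed by the Newton–Puiseux theorem. Write $\deg$ for the leading exponent of $y_1$. On $R$, this is the total degree.

In the variables $(y_1,w)$, our derivations read
$$\partial_1=\partial_{y_1}-y_1^{-1}\sum_{j\ge2}w_j\partial_{w_j},\qquad\partial_j=y_1^{-1}\partial_{w_j}\quad(j\ge2).$$
They act term by term on $\Omega$ and lower $\deg$ by at least one. By uniqueness of extensions, they commute with every $K_0$-embedding $\sigma:K\to\Omega$. Writing $\deg_\sigma f=\deg\sigma(f)$, we get
$$\deg_\sigma\partial_jf\le\deg_\sigma f-1\qquad(f\in K).\tag{6}$$

By induction on $i$, we also have $\deg_\sigma y_i\le1$ for all $i\le d$. Otherwise $y_i^{N_i}$ would have larger degree than every other term in its relation. Hence $\deg_\sigma\le s$ on $\mathcal P_s$.

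*Growth of $W$.* In the coordinates $y_1,\dots,y_m$, the inverse metric is $g^{ij}=\langle T\nabla y_i,\nabla y_j\rangle\in\mathcal P_2$. With $\delta=\det(g^{ij})\ne0$,
$$\Delta_My_j=\sum_i\partial_ig^{ij}-\frac12\sum_ig^{ij}\,\frac{\partial_i\delta}{\delta}.$$
By (6), this has $\deg_\sigma\le1$. The same holds for $Wy_j=\mathcal L_0y_j+\Delta_My_j$. Therefore $W=\sum_{j\le m}(Wy_j)\partial_j$ does not increase any $\deg_\sigma$, and it preserves
$$E=\{f\in\mathcal P:\deg_\sigma f\le1\text{ for all }\sigma\}\supset\mathcal P_1.$$

*Finite dimension.* Choose a basis $u_1,\dots,u_N\in\mathcal P$ of $K$ over $K_0$. For $f\in E$, consider the traces
$$\operatorname{Tr}_{K/K_0}(fu_k)=\sum_\sigma\sigma(f)\sigma(u_k).$$
They lie in $K_0$ and are integral over $R$, so they lie in $R$. Their degrees are bounded independently of $f$. They determine $f$, because the trace form is nondegenerate. Hence $\dim E<\infty$. ∎

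*End of the proof.* Let $\theta_t$ be the flow of $W$ on $M$. For $f\in E$ we have $f\circ\theta_t=e^{tW}f$, so $e^{tW}$ is an isometry of $E$ for the supremum norm. The linear isometry group of $E$ is compact. Thus $e^{t_kW}\to I$ along some sequence $t_k\to\infty$.

Since $E$ contains the coordinates, $\theta_{t_k}(x)\to x$ for every $x\in M$. Consequently,
$$\int_0^{t_k}\|W(\theta_u(x))\|^2\,du=V(\theta_{t_k}(x))-V(x)\longrightarrow0.$$
This forces $W=0$, so $V$ is constant. ∎

### A.2 Proof of Theorem 2

Suppose that $\mathcal L_0$ equals $\mu_1$ on $\mathcal H_1$ and $\mu_2$ on $\mathcal H_2$. Set $\beta=\mu_2/2-\mu_1$. Then $b-\mu_1x$ is constant, and (2) shows that $T+\beta xx^\top$ is affine on $M$. By (1), $\mathcal L_0$ acts on $\mathcal P_s/\mathcal P_{s-1}$, and hence on $\mathcal H_s$, as the scalar
$$\mu_s=\mu_1s+\beta s(s-1).$$
A direct computation gives, for every $s\ge0$,
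$$(\mu_{s+1}-\mu_s)^2-2\beta(\mu_{s+1}+\mu_s)=\mu_1^2-2\beta\mu_1=:\kappa.\tag{7}$$

Multiplication by a linear function $\ell$ is symmetric and raises degrees by at most one. It therefore maps $\mathcal H_s$ into $\mathcal H_{s-1}\oplus\mathcal H_s\oplus\mathcal H_{s+1}$. By (7), the operator
$$A=[\mathcal L_0,[\mathcal L_0,\ell]]-2\beta(\mathcal L_0\ell+\ell\mathcal L_0)-\kappa\ell$$
has no off-diagonal blocks. It thus commutes with $\mathcal L_0$ on $\mathcal P$. Polynomials realize all finite jets, so the two commute as differential operators.

By Theorem 1, $\mathcal L_0=-\Delta_M$. The operator $A$ has order at most two, and its second-order coefficient is $4(\operatorname{Hess}_M\ell+\beta\ell g)$, where $g$ is the metric. The principal symbol of an operator commuting with $\Delta_M$ is invariant under the geodesic flow. So $(\ell\circ\gamma)''+\beta\,\ell\circ\gamma$ is constant along every unit-speed geodesic $\gamma$. As $\ell$ is arbitrary, $\gamma'''=-\beta\gamma'$, and every geodesic is a plane curve.

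If $m=1$, boundedness forces $\beta>0$, and constant speed then makes $\gamma$ a circle. If $m\ge2$, we use the theorem of Little (1976) and Sakamoto (1977): a closed connected Euclidean submanifold of dimension at least two whose geodesics are plane curves is, up to a similarity, a round sphere or one of the projective spaces in the statement.

Conversely, on these spaces the reproducing kernel of the $s$-th eigenspace is a polynomial of degree exactly $s$ in $\langle x,x'\rangle$, namely a rescaled Jacobi polynomial (Gangolli, 1967). Since $\mathcal P_s$ is the range of the kernel $(1+\langle x,x'\rangle)^s$, that eigenspace is $\mathcal H_s$. ∎

### A.3 Proof of Theorem 3

Write $D_m=md\binom{d+2}{2}$, and let $I(M)$ be the ideal of real polynomials vanishing on $M$.

**Lemma 11 (Few parameters).** *Let $M$ be an $m$-dimensional support from $\mathcal C_d$, and let $a\in M$. There are at most $D_m$ real numbers with the following property. If a field $k\subset\mathbb R$ contains them and the coordinates of $a$, then $I(M)$ is spanned by polynomials with coefficients in $k$.*

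*Proof.* Take the coefficients of the $m$ quadratic fields used in (4). The Taylor coefficients of $y\mapsto\Psi(y,0)$ are obtained by applying these fields repeatedly to the coordinates and evaluating at $a$. They therefore belong to $k$.

As $M$ is connected and analytic, $q\in I(M)$ if and only if the Taylor series of $q(\Psi(y,0))$ vanishes. In each bounded degree, this is a linear system over $k$ in the coefficients of $q$. Its solution space has a basis over $k$. ∎

We use a standard fact. If a complex algebraic set of dimension at most $r$ is defined over a field $k$, then each of its points generates an extension of $k$ of transcendence degree at most $r$.

*An event of probability one.* Let $Z$ be the complex Zariski closure of the true support $M$. By Lemma 11, it is defined over a countable field $k$, which we fix before sampling. Choose $m$ coordinates that form a local chart of $M$. A nonzero polynomial in the corresponding $nm$ sample coordinates is a nonzero analytic function on $M^n$, so it vanishes with probability zero. There are countably many such polynomials over $k$. Hence, almost surely,
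$$\operatorname{trdeg}_k k(X_1,\dots,X_n)\ge nm.\tag{8}$$
The singular locus of $Z$ is a proper algebraic subset, so almost surely $X_1$ is also a smooth point of $Z$. The rest of the argument is deterministic on this event.

*Comparison with a competitor.* Let $\rho'\in\mathcal C_d$ have a support $M'$ of dimension $m'\le m$ that contains the sample. Let $Z'$ be its Zariski closure. Apply Lemma 11 to $(M',X_1)$, and let $k'$ be generated by $k$, the coordinates of $X_1$, and the resulting numbers. Since $X_1\in Z$,
$$\operatorname{trdeg}_kk'\le m+D_m.$$

Suppose that $Z\not\subset Z'$. Then some $q\in I(M')$ with coefficients in $k'$ does not vanish identically on $Z$. By irreducibility, $Z\cap\{q=0\}$ has dimension at most $m-1$. It is defined over $k'$ and contains $X_2,\dots,X_n$. With (8), this gives
$$nm\le m+D_m+(n-1)(m-1),$$
that is, $n\le D_m+1$. This contradicts the assumption on $n$.

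Thus $Z\subset Z'$, and Lemma 9 gives $m'=m$ and $Z=Z'$. Near the smooth point $X_1$, the real locus of $Z$ is an $m$-dimensional manifold. So $M$ and $M'$ coincide near $X_1$.

The set of points near which they coincide is open in $M$. It is also closed. Indeed, a limit point belongs to both manifolds, and the local analytic equations of $M'$ vanish on $M$ near that point by the identity theorem. Connectedness and symmetry give $M=M'$. By Theorem 1, $\rho=\rho'$.

*Measurability.* There are countably many diffeomorphism types of closed connected manifolds. For each type, consider the triples made of a smooth embedding, a quadratic $T$ and an affine $b$, where $T$ restricts to the tangent projection and $b$ to $-\Delta_Mx$. These triples form a Polish space. The uniform law depends continuously on the triple, and containing the sample is a closed relation. In each dimension, the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1) gives a universally measurable selection from this relation on its analytic domain. Taking the smallest feasible dimension defines $\hat\rho$ as an estimator. ∎

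### A.4 Proof of Theorem 4

Draw a subspace $U$ of dimension $\lfloor d/2\rfloor$ uniformly from the Grassmannian, which has dimension $N=\lfloor d^2/4\rfloor$. Let $\rho_U$ be uniform on
$$M_U=\{x:\|\Pi_Ux\|=\|\Pi_{U^\perp}x\|=1\}.$$
For $d\ge4$ this is a connected product of spheres, so $\rho_U\in\mathcal C_d$.

The support determines the null cone of the indefinite form $x^\top(2\Pi_U-I)x$, and hence this form up to sign. So at most two subspaces give the same distribution.

The joint law of $(U,X_1,\dots,X_n)$ has a smooth density on the connected analytic manifold
$$S=\{(U,\xi_1,\dots,\xi_n):\xi_k\in M_U\text{ for all }k\},\qquad\dim S=N+n(d-2).$$
The map $\pi$ that forgets $U$ takes values in a product of $n$ spheres of radius $\sqrt2$. Its rank is therefore at most $n(d-1)$, which is less than $\dim S$ when $n<N$.

By analyticity, $\pi$ has its maximal rank on an open set of full measure. On that set, the constant rank theorem gives local product coordinates in which the fibers of $\pi$ have positive dimension. The event that a given estimator returns $\rho_U$ meets each fiber in at most two points. By Fubini's theorem it is null. The estimator thus fails almost surely for almost every $U$. ∎

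### A.5 Proof of Proposition 5

A nonzero element of $\mathcal P_s$ vanishes on a null set. Each new sample therefore almost surely lowers the dimension of the subspace of $\mathcal P_s$ vanishing on the previous samples, until this subspace is zero. So evaluation at $\dim\mathcal P_s$ samples is almost surely injective on $\mathcal P_s$.

Taking $s=2$ shows that $I_2$ consists exactly of the polynomials of degree at most two that vanish on $M$. Their gradients span the normal space at one point, and hence almost everywhere by analyticity. Thus $T_k=T(X_k)$.

By Theorem 1, $b(X_k)$ is normal. It solves the equations of step 3, because $\mathcal L_0q=0$ for $q\in I_2$. These equations have only one solution in $N_k$, so $b_k=b(X_k)$. The interpolants of step 4 therefore exist, and by injectivity they agree with $T$ and $b$ on $M$. Equation (1) gives $\hat{\mathcal L}=\mathcal L_0$.

Steps 1 and 4 are linear algebra on matrices with $O(d^2)$ rows and columns. Steps 2 and 3 cost $O(d^4)$ for each of the $O(d^2)$ samples. The total is $O(d^6)$.

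Finally, extract a basis $(\phi_i)$ of $\mathcal P_s$ from the evaluations of the monomials. The matrix $\hat\Phi_{ij}=\sum_k\phi_i(X_k)\phi_j(X_k)$ is invertible. If $\mathcal L_0\phi_j=\sum_iC_{ij}\phi_i$, then the computable matrix $\tilde L_{ij}=\sum_k\phi_i(X_k)\hat{\mathcal L}\phi_j(X_k)$ equals $\hat\Phi C$. The pencil $(\tilde L,\hat\Phi)$ thus has the exact eigenpairs. ∎

### A.6 Proof of Proposition 6

We use the classical link between lattices and flat tori. Let $B$ be the Gram matrix of the lattice basis, and set $\varepsilon=1/(2\operatorname{tr}B)$. Then $B^{-1}-\varepsilon I$ is positive definite. Computing its rational $LDL^\top$ factorization and clearing denominators gives, in polynomial time,
$$B^{-1}=\sum_{j=1}^{2m}c_jk_jk_j^\top.$$
Here the $c_j$ are positive rationals, $k_j\in\mathbb Z^m$, and $(c_j,k_j)=(\varepsilon,e_j)$ for $j\le m$.

The map $\theta\mapsto(\sqrt{c_j}\,e^{i\langle k_j,\theta\rangle})_{j\le2m}$ embeds $(\mathbb R/2\pi\mathbb Z)^m$ in $\mathbb R^{4m}$ with induced metric $B^{-1}$. Its uniform law can be sampled in time polynomial in the input size and the number of requested digits.

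The character $e^{i\langle k,\theta\rangle}$ has eigenvalue $k^\top Bk$. Monomials in the complex coordinates and their conjugates are multiples of characters, so (A2) holds. Moreover $\lambda_1=\min_{k\in\mathbb Z^m\setminus\{0\}}k^\top Bk$. Approximating this minimum within any constant factor is NP-hard under randomized reductions (Khot, 2005). ∎

### A.7 Proof of Proposition 7

The matrix $\hat L$ is a sum of $n$ matrices of rank at most $d$. The estimate therefore has rank at most $r=\min(p,nd)$. It vanishes on some unit vector in the span of the first $r+1$ nonconstant eigenfunctions, so its error is at least $\lambda_{r+1}^{-1}$. Weyl's law gives $\lambda_j=O(j^{2/m})$, which proves the first claim.

For the second, normalize the eigenfunction $f$ by $\mathbb Ef^2=1$, and put $\xi=\|\nabla f\|^2-\lambda_1f^2$. This function has mean zero and is negative at a maximum of $f$ on $M$, so its standard deviation is positive. By compactness of the unit sphere of the first eigenspace, that standard deviation is at least some $c>0$ depending only on $\rho$. Writing $\hat{\mathbb E}$ for the empirical mean,
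$$\hat\lambda_1-\lambda_1\le\frac{\hat{\mathbb E}\xi+\lambda_1(\hat{\mathbb E}f)^2}{\hat{\mathbb E}f^2-(\hat{\mathbb E}f)^2}.$$
After multiplication by $\sqrt n$, the right side converges in law to a centered Gaussian with standard deviation at least $c$. Such a Gaussian is below $-c$ with probability greater than $0.15$. ∎
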